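# Order-Optimal Safe Learning in Narrow Feedback-Denied Corridors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control barrier function (CBF) methods for uncertain systems tolerate loss of state feedback up to a maximum dwell-time that is set by the model error. If feedback is denied throughout a region, the dynamics there can be learned only by entering the region and coming back, and these round trips must also be safe. This paper determines how many are required. The system is $\dot x=f(x)+u$ in dimension $n\ge2$, with a bounded input that can overpower the drift. The unknown time-invariant drift has Lipschitz constant $L$ and Hölder smoothness $s>1$. The state is measured exactly, but only near the starting point. Let $\tau$ be the travel time to a target against the worst-case drift. For any smooth route with fixed clearance, a strategy is developed that visits the target and returns within $O(e^{L\tau/(s+1)})$ round trips, without ever leaving the safe set. In a straight corridor whose half-width is at most the drift bound divided by $L$, every strategy needs this many round trips up to a constant factor, even if it is randomized and may fail with probability $1/3$. In the same corridor, $O(\tau^2)$ round trips suffice if safety may be violated during learning, while a uniform model accurate enough for the Grönwall dwell-time bound requires $\Omega(e^{L\tau/s})$.

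## I. Introduction

Control barrier functions (CBFs) convert state constraints into input constraints [1], and evaluating those constraints requires both a model and the current state. When feedback is lost, the state must be predicted in open loop. Model error then causes the bound on the prediction error to grow exponentially, which leads to a maximum dwell-time condition [2], [3].

Sweatland, Patil, and Dixon [2] learn the drift online with a deep neural network (DNN), freeze the weights when feedback is lost, and tighten the CBF constraint by the predicted error. Their motivation includes occlusion zones, where the DNN is expected to extrapolate. However, if the zone is fixed in space, the identifier never receives data from inside it. The only information about the drift in the zone is the state at which the system re-emerges. This raises a question that a dwell-time condition does not address: *how many trips into the zone are needed to reach a given depth, if every trip must be safe?*

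Motion tomography reconstructs a flow field from such end-point data [4], [5], but it does not constrain the state while the data are collected. Safe exploration methods enlarge a certified region gradually [6]–[8], using measurements taken in the region being explored. For linear systems with one-step safety constraints, $n$ experiments suffice whenever safe identification is possible [9], so safety adds nothing to the count. Other recent works study when information arrives too late for a safe controller to adapt [10], and exponential sample requirements for estimating reachable sets [11]. None of these results bounds the number of safe trips needed in a feedback-denied region.

In this paper, that number is determined up to a constant factor for fully actuated systems with additive input, exact measurements, and no disturbance. For a drift with Lipschitz constant $L$ and smoothness $s>1$, a target at worst-case travel time $\tau$ is reached safely with $O(e^{L\tau/(s+1)})$ round trips (Theorem 1). In a narrow straight corridor, no learning method does better (Theorem 2). Thus, the travel time attainable there with $N$ round trips is $\frac{s+1}{L}\ln N+O(1)$. Two comparisons show that the exponential cost is due to safety alone, and that it is exponentially smaller than the cost of learning a uniform model that satisfies a Grönwall-type dwell-time condition. The developed strategy avoids such a model by steering the return leg so that it experiences the same drift as the outbound leg.

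Several classical ideas are used. Improving an input over repeated trials is the principle of iterative learning control [12]. The outbound leg is extended by Adams–Bashforth extrapolation [13], and the identifier uses a form of needle variation [14]. The lower bounds use the hidden-bump technique of information-based complexity [15].

## II. Notation and Preliminaries

Let $\|\cdot\|$ denote the $\infty$-norm and its induced matrix norm, and let $\mathcal B(p,a)\triangleq\{x:\|x-p\|\le a\}$. The standard basis of $\mathbb R^n$ is $\mathbf e_1,\dots,\mathbf e_n$, and $Df$ is the Jacobian of $f$. For a real $s>1$, let $k\triangleq\lceil s\rceil$ and $\alpha\triangleq\min\{s-1,1\}$.

The following extrapolation bound is used. Suppose $\|\psi(r)-q(r)\|\le E|r-T|^s$ for $|r-T|\le kh$, where $q$ is a polynomial of degree less than $k$. Let $P$ be a polynomial of degree less than $k$ that is within $\varepsilon$ of $\psi$ at the nodes $T-ih$, $i=0,\dots,k-1$. On $[T,T+h]$, the absolute values of the Lagrange basis polynomials sum to at most $2^k$. Applying this fact to $P-q$ yields

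$$\|P(r)-\psi(r)\|\le 2^{k+1}k^sEh^s+2^k\varepsilon,\qquad r\in[T,T+h].\tag{1}$$

## III. Problem Formulation

### A. Dynamic Model and Safe Set

Consider the model of [2] with identity control effectiveness,

$$\dot x=f(x)+u,\qquad \|u\|\le\bar u,\qquad x(0)=0,\tag{2}$$

where $x\in\mathbb R^n$, $n\ge2$, and $f$ is unknown. A *route* is a known $C^k$ curve $\Gamma:\mathbb R\to\mathbb R^n$ with $\Gamma(0)=0$, $\|\Gamma'\|\le1$, and $\|\Gamma^{(i)}\|\le M$ for $2\le i\le k$. The safe set $\mathcal S$ contains $\mathcal B(\Gamma(\sigma),w)$ for all $\sigma\in[0,\ell]$, where $w>0$ is the clearance. The state is measured exactly in the feedback region $\mathcal V\triangleq\mathcal B(0,w)$ and is not measured elsewhere.

The *straight corridor* is the case

$$\Gamma(\sigma)=\sigma\mathbf e_1,\qquad \mathcal S=[-w,\ell+w]\times[-w,w]^{n-1},\tag{3}$$

in which $\mathcal S$ is defined by an affine vector-valued CBF candidate.

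**Assumption 1.** The drift belongs to the class $\mathcal F$ of $C^{k-1}$ maps $f:\mathbb R^n\to\mathbb R^n$ that satisfy the following conditions, where $\bar f<\bar u$, $L$, and $M$ are known positive constants.

1. $\|f\|\le\bar f$ on $\mathcal S$, and $|f_1|\le\bar f$ on $\mathbb R^n$.
2. $\|Df\|\le L$ on $\mathbb R^n$.
3. The partial derivatives of orders $2,\dots,k-1$ are bounded by $M$. Those of order $k-1$ are Hölder continuous with exponent $s-k+1$ and constant $M$.

The bound on $f_1$ outside $\mathcal S$ is used only in Section VII-B. Assumption 1 implies

$$\|Df(x)-Df(x')\|\le n^2M\|x-x'\|^\alpha.\tag{4}$$

Let $v\triangleq\bar u-\bar f$ denote the speed that can be guaranteed against the drift, and let $\tau\triangleq\ell/v\ge1$. Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n,s,L,M,\bar f,\bar u$, and $w$, and never on $\ell$.

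### B. Control Objective

A *strategy* is a causal rule that selects $u$ from the known data and the past measurements, and for which the closed loop has a unique solution. It may use any model class and any amount of computation.

**Definition 1.** The *mission* is completed if the state reaches the target $\mathcal B(\Gamma(\ell),w)$ and then returns to $\mathcal V$, having remained in $\mathcal S$ since $t=0$. An *excursion* is a maximal time interval outside $\mathcal V$ during which $\|x\|$ exceeds $2w$ at some instant.

The objective is to complete the mission for every $f\in\mathcal F$ with as few excursions as possible. Motion within $\mathcal B(0,2w)$ is not counted.

## IV. Learning Strategy Development

The developed strategy consists of *runs*. A run starts at the origin, applies a preselected input, and ends in $\mathcal V$, where the final state is recorded.

For any $p\in\mathcal V$, the componentwise feedback $u=-\bar u\,\mathrm{sgn}(x-p)$, understood in the Filippov sense, decreases each nonzero $|x_i-p_i|$ at a rate of at least $v$. It therefore steers any state in $\mathcal V$ to $p$ in finite time without leaving $\mathcal V$. This feedback restores the origin between runs. It also allows $f$ to be evaluated at interior points of $\mathcal V$, to any accuracy, by finite differences.

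### A. Drift Identifier Design

The following lemma shows that the drift experienced at any instant of a run can be recovered from final states alone. The location of the state at that instant need not be known.

**Lemma 1.** *Let a run have trajectory $\xi:[0,t_f]\to\mathbb R^n$ with $\|\xi(t_f)\|\le w/2$, and let $\xi(t)\in\mathcal S$. For every $\mu\in(0,w/4]$, there are $n+2$ runs that determine $f(\xi(t))$ to within $\mu$. Each stays within $\mu$ of $\xi$, up to a delay inserted at time $t$, and their inputs are selected without knowledge of $f$.*

*Proof:* Let $\Pi$ be the flow map of (2) from $t$ to $t_f$ under the given input, and let $W\triangleq D\Pi(\xi(t))$. The variational equation gives $\|W^{\pm1}\|\le e^{Lt_f}$. Together with (4), it also shows that $D\Pi$ is $\alpha$-Hölder, with a constant determined by $n,s,L,M$, and $t_f$.

Execute the given run and record $Y\triangleq\xi(t_f)$. For each $b\in\{0,\bar u\mathbf e_1,\dots,\bar u\mathbf e_n\}$, repeat the run with an interval of length $\varepsilon$ and constant input $b$ inserted at time $t$. The state after the inserted interval is $\xi(t)+\varepsilon(f(\xi(t))+b)+O(\varepsilon^2)$. Hence, the final state is

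$$Y_b=Y+\varepsilon W\big(f(\xi(t))+b\big)+O(\varepsilon^{1+\alpha}).$$

The matrix $\hat W$ with columns $(Y_{\bar u\mathbf e_i}-Y_0)/(\varepsilon\bar u)$ equals $W+O(\varepsilon^\alpha)$. Therefore,

$$\hat W^{-1}(Y_0-Y)/\varepsilon=f(\xi(t))+O(\varepsilon^\alpha).$$

The perturbed trajectories differ from the delayed $\xi$ by $O(\varepsilon)$. For a given $t_f$, all implied constants are uniform over $\mathcal F$, so a sufficiently small $\varepsilon$ can be selected in advance. ∎

An application of Lemma 1 is called a *reading*.

### B. Structure of a Run

Select a constant $\eta\in(0,1]$ such that

$$3L^2\eta+n^2M(3v\eta)^\alpha\le L/8,\tag{5}$$

which implies $L\eta\le1/4$. Let $J\triangleq\lceil(\tau+1)/\eta\rceil$, $r_j\triangleq j\eta$, and $R\triangleq r_J\in[\tau+1,\tau+2]$. The interval $[r_{j-1},r_j]$ is called *cell* $j$. The nominal path $\gamma(r)\triangleq\Gamma(\ell r/R)$ satisfies

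$$\|\gamma'\|\le v-v/R.\tag{6}$$

A run with turning time $T\le R$ has duration $2T$. Its input is designed as

$$u(r)=\gamma'(r)-\varphi(r),\qquad u(2T-r)=-\gamma'(r)-\varphi(r)-\theta(r),\qquad r\in[0,T],\tag{7}$$

where $\varphi$ is a feedforward term and $\theta$ is a correction that is constant on each cell.

Let $x(r)$ denote the state at time $r$, and let $y(r)$ denote the state at time $2T-r$. Define the feedforward residual $\rho(r)\triangleq f(x(r))-\varphi(r)$, the retracing error $z\triangleq y-x$, and

$$F(r,z)\triangleq f(x(r)+z)-f(x(r)).$$

Substituting (7) into (2) yields

$$\frac{dx}{dr}=\gamma'+\rho,\tag{8}$$

$$-\frac{dz}{dr}=F(r,z)+2\rho-\theta,\qquad z(T)=0,\tag{9}$$

where (9) is solved in the direction of decreasing $r$. For $r<0$, set $x(r)\triangleq\gamma(r)$ and $\rho(r)\triangleq0$, so that (8) remains valid.

### C. Update Law

For a constant $\kappa\in(0,1]$ selected in the subsequent analysis, define

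$$H_m\triangleq\kappa\exp\!\Big(-\frac{L(R+r_m)}{2(s+1)}\Big),\qquad K_m\triangleq\Big\lceil\frac{\eta}{H_m}\Big\rceil,\qquad h_m\triangleq\frac{\eta}{K_m}\le H_m.$$

For $1\le m\le J$, these quantities satisfy

$$H_m^{s+1}e^{Lr_m}\le\kappa,\qquad H_m^s\le\kappa e^{-L(R+r_m)/4},\qquad H_{m-1}^s\le2H_m^s.\tag{10}$$

All readings use the tolerance

$$\mu\triangleq\tfrac12H_J^{s+1}(1+e^{LR})^{-J}.\tag{11}$$

The strategy stores $T$, the function $\varphi$ on $[0,T]$, and one correction $\hat\theta_j$ for each cell. The *current run* is (7) with these stored values. Initially, $T=0$ and every $\hat\theta_j=0$. For $m=1,\dots,J$, and for $p=1,\dots,K_m$ within each $m$, two operations are performed.

1. *Extension.* Read $f(x(T-ih_m))$ for $i=0,\dots,k-1$ on the current run, evaluating nodes with $T-ih_m\le0$ directly in $\mathcal V$. Define $\varphi$ on $(T,T+h_m]$ as the polynomial of degree less than $k$ that interpolates these readings. Increase $T$ by $h_m$.
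2. *Refresh.* Let $Q(p)$ be the largest power of two that divides $p$. For $i=1,\dots,m-1$, in this order, refresh cell $j=m-i$ if $i^2\le Q(p)$ or $p=K_m$. To refresh cell $j$, read $f(y(r_j))$ and $f(x(r_j))$ on the current run, and overwrite $\hat\theta_j$ with the first reading minus the second.

The strategy ends by executing the current run with $T=R$.

*Remark 1.* An extension of length $h$ perturbs the return leg by $O(h^{s+1})$, and the drift can amplify this perturbation by $e^{LT}$. A single extension is therefore safe when $h$ is of order $e^{-LT/(s+1)}$. The corrections prevent the accumulated effect of exponentially many extensions from being amplified in the same way. Cells far from the turning point are refreshed rarely, which keeps the average number of readings per extension bounded.

## V. Stability Analysis

In this section, the constants $C$ do not depend on $\kappa$, and "sufficiently small $\kappa$" refers to a threshold that does not depend on $\ell$. The first lemma bounds the error on the outbound leg.

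**Lemma 2.** *There is a constant $C_1$ such that, if $\kappa$ is sufficiently small and all readings so far have error at most $\mu$, then $\|\rho\|\le C_1H_m^s$ on the constructed part of each cell $m$. Consequently, $\|x(r)-\gamma(r)\|\le C\kappa e^{-LR/4}$ on $[0,T]$.*

*Proof:* The proof is by induction over the extensions. Consider an extension from $T$ in cell $m$, and let

$$\psi(r)\triangleq f\big(x(T)+\gamma(r)-\gamma(T)\big).$$

By Assumption 1 and the chain rule, $\psi$ differs from its Taylor polynomial of degree $k-1$ at $T$ by at most $C|r-T|^s$ for $|r-T|\le1$. Thus, the first term in (1) is at most $C_0H_m^s$ for some constant $C_0$. Set $C_1\triangleq4C_0$. From (8),

$$\|f(x(r))-\psi(r)\|\le L\Big\|\int_T^r\rho\Big\|.\tag{12}$$

If $k\kappa\le\eta$, all nodes lie in $[r_{m-1}-\eta,T]$. On this interval, $\|\rho\|\le2C_1H_m^s$ by the induction hypothesis and (10). By (11) and (12), the readings differ from $\psi$ at the nodes by at most

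$$\mu+2LkC_1H_m^{s+1}\le(1+2LkC_1)\kappa H_m^s.$$

For small $\kappa$, (1) then gives $\|\varphi-\psi\|\le2C_0H_m^s$ on $(T,T+h_m]$. Applying (12) on that interval yields

$$\sup\|\rho\|\le Lh_m\sup\|\rho\|+2C_0H_m^s.$$

Since $Lh_m\le1/2$, the induction is complete. The bound on $x-\gamma$ follows by integrating (8) and using (10). ∎

To analyze the return leg, an idealized correction is introduced. For $T$ in cell $m$, let $z^T$ solve (9) with $\theta=0$ on cell $m$ and

$$\theta=\theta_j^T\triangleq F\big(r_j,z^T(r_j)\big)\quad\text{on cell }j<m.\tag{13}$$

If $T=r_{m-1}$, then $\theta^T_{m-1}=0$, so the definition does not depend on which adjacent cell is taken to contain $T$. The next lemma shows that (13) reduces the growth rate of perturbations from $L$ to $L/8$.

**Lemma 3.** *Under the conditions of Lemma 2, and for sufficiently small $\kappa$,*

$$\|z^T(r)\|\le C\kappa e^{-LR/4},\qquad r\in[0,T].\tag{14}$$

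*Moreover, for $T\le T'$ in the constructed part of cell $m$ and $1\le i<m$,*

$$\|\theta^{T'}_{m-i}-\theta^T_{m-i}\|\le C(T'-T)H_m^se^{L\eta i/8}.\tag{15}$$

*Proof:* Let $[r',r'']$ lie in one cell, and suppose that on this interval $\theta$ equals either $0$ or $F(r'',z(r''))$. Integrating the differential equation in (9) and using $L\eta\le1/4$ gives

$$\sup_{[r',r'']}\|z\|\le2\|z(r'')\|+4(r''-r')\sup_{[r',r'']}\|\rho\|.\tag{16}$$

Now let $z$ and $\tilde z$ solve that equation on cell $j$, with corrections $F(r_j,z(r_j))$ and $F(r_j,\tilde z(r_j))$, respectively. Suppose that $\|z(r_j)\|,\|\tilde z(r_j)\|\le v/(4L)$. For small $\kappa$, Lemma 2 gives $\|\rho\|\le v/4$. By (8), (9), and (16), both $x+z$ and $x+\tilde z$ then move with speed at most $3v$ on the cell.

Let $d\triangleq z-\tilde z$, $d_0\triangleq d(r_j)$, and

$$G(r)\triangleq\int_0^1Df\big(x(r)+\tilde z(r)+\sigma d(r)\big)\,d\sigma.$$

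Then $\|G\|\le L$, and (4) gives $\|G(r)-G(r_j)\|\le n^2M(3v\eta)^\alpha$. The difference satisfies

$$-d'=G(r)d-G(r_j)d_0=G(r)(d-d_0)+\big(G(r)-G(r_j)\big)d_0.$$

The first expression implies $\|d\|\le2\|d_0\|$, and hence $\|d-d_0\|\le3L\eta\|d_0\|$. The second expression and (5) then imply $\|d'\|\le(L/8)\|d_0\|$. Therefore,

$$\|d(r)\|\le e^{L\eta/8}\|d_0\|\quad\text{on cell }j.\tag{17}$$

To obtain (14), compare $z^T$ on cell $j<m$ with the solution that starts from zero at $r_j$. By (16) and (17),

$$\sup_{\text{cell }j}\|z^T\|\le e^{L\eta/8}\|z^T(r_j)\|+4\eta C_1H_j^s.$$

On cell $m$, (16) gives $\|z^T\|\le4\eta C_1H_m^s$. Descending induction and (10) yield

$$\sup_{\text{cell }j}\|z^T\|\le4\eta C_1\sum_{l=j}^mH_l^se^{Lr_l/8}\le C\kappa e^{-LR/4}.$$

For small $\kappa$, this bound is below $v/(4L)$, which justifies the use of (17) at the next step of the induction.

To obtain (15), note that $z^T(T)=0$, while (16) gives $\|z^{T'}(T)\|\le4C_1(T'-T)H_m^s$. On $[r_{m-1},T]$, both functions solve the same equation with $\theta=0$, so their difference grows by a factor of at most $e^{L\eta}\le2$. Applying (17) across the next $i-1$ cells, and then the Lipschitz bound on $F$, gives (15). ∎

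The following theorem establishes that every run used for learning is safe and bounds the number of runs.

**Theorem 1.** *Let Assumption 1 hold. For sufficiently small $\kappa$, and for every route and every $\tau\ge1$, the strategy in Section IV satisfies $\|u\|\le\bar u$ and completes the mission with at most $Ce^{L\tau/(s+1)}$ runs. In the straight corridor (3), each run contains at most one excursion.*

*Proof:* Suppose that all previous readings have error at most $\mu$. It is shown that the current run is admissible and stays within $w/4$ of its nominal path. Since $\mu\le\kappa\le w/4$ for small $\kappa$, Lemma 1 then makes the next reading accurate, using runs that stay within $w/2$ of the nominal path and hence in $\mathcal S$. Safety follows by induction.

*Accuracy of a refresh.* Suppose cell $j$ is refreshed when the turning time is $T$ in cell $m$. The cells $j+1,\dots,m-1$ have just been refreshed with the same $T$, and only their corrections affect $y(r_j)$. Let $\varepsilon_l\triangleq\|\hat\theta_l-\theta_l^T\|$. Grönwall's inequality applied to (9) gives

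$$\varepsilon_j\le2\mu+L\eta e^{LR}\sum_{l=j+1}^{m-1}\varepsilon_l.$$

Hence, by (11),

$$\varepsilon_j\le2\mu(1+e^{LR})^J=H_J^{s+1}.\tag{18}$$

*Age of the corrections.* When work on cell $m$ begins, every cell $j\le m-2$ has just been refreshed with $T=r_{m-1}$, and $\hat\theta_{m-1}=0$ is exact. Afterward, cell $m-i$ is refreshed whenever $p$ is a multiple of the least power of two that is at least $i^2$. Thus, for every current run, $\hat\theta_{m-i}$ is within $H_J^{s+1}$ of $\theta^{T_i}_{m-i}$ for some $T_i$ in cell $m$ with $0\le T-T_i\le2i^2h_m$. By (15),

$$\|\hat\theta_{m-i}-\theta^T_{m-i}\|\le Ci^2H_m^{s+1}e^{L\eta i/8}.\tag{19}$$

*State constraint.* An input error on cell $m-i$ is amplified by at most $e^{Lr_{m-i}}$ during the rest of the run. By (19) and (10), the actual retracing error satisfies

$$\|z-z^T\|\le CH_m^{s+1}e^{Lr_m}\sum_{i\ge1}i^2e^{-7L\eta i/8}\le C\kappa.$$

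Combining this bound with (14) and Lemma 2 shows that $x(r)$ and $y(r)$ are within $C\kappa$ of $\gamma(r)$. This distance is at most $w/4$ for small $\kappa$. In particular, the run ends in $\mathcal B(0,w/4)$, and the final run reaches the target.

*Input constraint.* Since $x(r)\in\mathcal S$, Lemma 2 and (10) give $\|\varphi\|\le\bar f+C\kappa e^{-LR/4}$. By (13), (14), and (18), $\|\hat\theta_j\|\le C\kappa e^{-LR/4}$. From (6) and (7),

$$\|u\|\le\bar u-v/R+C\kappa e^{-LR/4}.$$

Because $Re^{-LR/4}\le4/L$, this is at most $\bar u$ for small $\kappa$.

*Number of runs.* Fix $\kappa$, and allow $C$ to depend on it. While cell $m$ is constructed, cell $m-i$ is refreshed at most $K_m/i^2+1$ times. Cell $m$ therefore requires at most $(k+4)K_m+2m$ readings, each of which uses at most $n+2$ runs. Moreover,

$$\sum_{m=1}^JK_m\le J+\frac{\eta}{\kappa}e^{LR/(s+1)}\sum_{m=1}^Je^{-L(R-r_m)/(2(s+1))}\le Ce^{L\tau/(s+1)},$$

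and $J^2\le Ce^{L\tau/(s+1)}$. This proves the bound on the number of runs.

Finally, two excursions within one run in (3) would require $x_1$ to exceed $2w$, fall to $w$, and exceed $2w$ again. This is impossible, because $x_1$ stays within $w/2$ of a nominal value that is first nondecreasing and then nonincreasing. ∎

## VI. Minimum Number of Excursions

To show that Theorem 1 cannot be improved, a small cross-current is hidden near the target of the straight corridor. Suppose $\ell>3w+1$, and fix a smooth $\beta\ge0$ with support in $(0,1)$ and $\int\beta=1$. For an integer $K\ge1$, let $h\triangleq1/K$ and

$$a_i\triangleq\ell-w-1+(i-1)h,\qquad b_i(\sigma)\triangleq Ah^s\beta\Big(\frac{\sigma-a_i}{h}\Big),\qquad i=1,\dots,K.\tag{20}$$

The supports are disjoint. The derivatives of $b_i$ of order $j\le k-1$ scale as $Ah^{s-j}$, and the Hölder constant in Assumption 1 scales as $A$. Thus, $A>0$ can be fixed independently of $K$ and $\ell$ so that every combination $\sum_it_ib_i$ with $|t_i|\le1$ is bounded by $\bar f$, has slope at most $L$, and satisfies condition 3 of Assumption 1.

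**Theorem 2.** *Consider the straight corridor (3), and let $\Lambda\triangleq\min\{L,\bar f/w\}$. Suppose a possibly randomized strategy completes the mission within $N$ excursions with probability at least $2/3$, for each $f\in\mathcal F$. If $\tau$ is sufficiently large, then*

$$N\ge ce^{\Lambda\tau/(s+1)}.$$

*Proof:* Let $\lambda\triangleq\Lambda-1/\tau>0$ and $K\triangleq\lfloor c_0e^{\Lambda\tau/(s+1)}\rfloor$, where $c_0>0$ is selected below. Define

$$f^0(x)\triangleq\bar f\mathbf e_1+\lambda x_2\mathbf e_2,\qquad f^i(x)\triangleq f^0(x)+b_i(x_1)\mathbf e_2.$$

Since $s>1$ and $h$ is exponentially small, $|b_i|\le w/\tau$ and $|b_i'|\le1/\tau$ for large $\tau$. Hence, all of these drifts belong to $\mathcal F$.

Fix an outcome of the randomization for which the strategy succeeds under $f^0$. Call $i$ *probed* if the maximum of $x_1$ over some excursion of this mission lies in $(a_i,a_i+h)$. At most $N$ indices are probed. It is claimed that the strategy fails under $f^i$ whenever $i$ is not probed.

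Let $(t_a,t_b)$ be the first excursion under $f^0$ in which $x_1$ exceeds $a_i$. It exists because the target is reached. Since $i$ is not probed, $x_1$ reaches $a_i+h$ at some $t_1\in(t_a,t_b)$.

Before $t_a$, the two drifts agree along the trajectory, so the two closed-loop solutions coincide. On $(t_a,t_b)$, no measurement is available, and $\dot x_1=\bar f+u_1$ under both drifts. The inputs and the first coordinates therefore coincide until $t_b$. The difference $\zeta$ of the second coordinates satisfies

$$\dot\zeta=\lambda\zeta+b_i(x_1),\qquad\zeta(t_a)=0.$$

Because $|\dot x_1|\le2\bar u$ and the whole bump is crossed,

$$\int_{t_a}^{t_1}b_i(x_1)\,dt\ge\frac{Ah^{s+1}}{2\bar u}.$$

Because $\dot x_1\ge-v$, the return takes $t_b-t_1\ge\tau-(2w+1)/v$. Since $b_i\ge0$, no other part of the trajectory can cancel this contribution, and

$$\zeta(t_b)\ge\frac{Ah^{s+1}}{2\bar u}e^{\lambda(t_b-t_1)}\ge\frac{A}{2\bar u\,c_0^{s+1}}\,e^{-1-\Lambda(2w+1)/v}.$$

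Select $c_0$ so that the right-hand side exceeds $2w$. The solution under $f^0$ has $|x_2(t_b)|\le w$, so the solution under $f^i$ is outside $\mathcal S$ at $t_b$. Its mission was not completed earlier, since the target had not been reached by $t_a$ and $\mathcal V$ is not visited on $(t_a,t_b)$. This proves the claim.

Thus, whenever the strategy succeeds under $f^0$, it succeeds under at most $N$ of the drifts $f^1,\dots,f^K$. Taking expectations gives $\frac23K\le N+\frac13K$, so $N\ge K/3$. ∎

Theorems 1 and 2 combine to give the main result.

**Corollary 1.** *Consider the straight corridor (3) under Assumption 1, with $Lw\le\bar f$. For all sufficiently large $\ell$, the least number $N^*(\ell)$ of excursions with which the mission can be guaranteed satisfies*

$$c\exp\!\Big(\frac{L\ell}{(s+1)(\bar u-\bar f)}\Big)\le N^*(\ell)\le C\exp\!\Big(\frac{L\ell}{(s+1)(\bar u-\bar f)}\Big).$$

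*Equivalently, the greatest length that can be guaranteed with $N$ excursions is*

$$\ell=\frac{(s+1)(\bar u-\bar f)}{L}\ln N+O(1).$$

*Remark 2.* Theorem 2 places no restriction on the learning method, so it applies to adaptive DNNs of any size. The drifts in its proof differ only in the location of a single bump. The cost therefore does not come from a large number of unknown parameters. It arises because the bump must be detected before it is crossed.

## VII. Comparative Studies

Two baselines are compared analytically with the developed strategy in the straight corridor (3).

### A. Dwell-Time Certification with a Uniform Model

The dwell-time analysis in [2] bounds the open-loop prediction error $\tilde X$ through an inequality of the form $\|\dot{\tilde X}\|\le L\|\tilde X\|+\Delta$, where $\Delta$ is a uniform bound on the model error. The following result limits how quickly $\Delta$ can be reduced, even if accuracy is required only on the axis of the corridor.

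**Proposition 1.** *Let $\ell>3w+1$. Suppose that, for every $f\in\mathcal F$, a deterministic strategy remains in $\mathcal S$, makes at most $N$ excursions, and outputs a model $\Phi$ with $\|f(\sigma\mathbf e_1)-\Phi(\sigma\mathbf e_1)\|\le\Delta$ for all $\sigma\in[0,\ell]$. Then $\Delta\ge c(N+1)^{-s}$.*

*Proof:* Use (20) with $K=N+1$, and run the strategy with $f=\bar f\mathbf e_1$. Each excursion defines a linear functional $b\mapsto\int b(x_1(t))\,dt$ on the span of the $b_i$. Some $b=\sum_it_ib_i$ with $\max_i|t_i|=1$ is annihilated by all of these functionals.

The drifts $\bar f\mathbf e_1\pm b(x_1)\mathbf e_2$ belong to $\mathcal F$. By induction over the excursions, both produce the same inputs, return times, and return states as $\bar f\mathbf e_1$. They therefore produce the same model, and $\Delta\ge\max|b|=A(N+1)^{-s}\max\beta$. ∎

The best bound that follows from the differential inequality is $\|\tilde X(t)\|\le\Delta(e^{Lt}-1)/L$. For the drifts in the proof, the return from the target alone takes at least $\tau-2w/v$. Keeping the bound below $w$ for that long requires $\Delta\le Ce^{-L\tau}$, and hence $N\ge ce^{L\tau/s}$ for large $\tau$. This exceeds the count in Theorem 1 by a factor of order $e^{L\tau/(s(s+1))}$. Thus, the mission can be completed safely long before a uniform dwell-time certificate for it can be obtained.

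### B. Learning Without the Safety Constraint

The second baseline isolates the cost of safety. It retains the bounded input, and it still receives no measurements while $x_1>w$.

**Proposition 2.** *Suppose that, during learning, the state may leave $\mathcal S$, is measured whenever $x_1\le w$, and is reset to the origin after each run. Then $C\tau^2$ runs produce an open-loop input whose trajectory remains in $\mathcal S$, reaches the target, and returns to $\mathcal V$.*

*Proof:* Let $\varepsilon\triangleq\tau/\lceil4\tau^2(1+2L\bar u)/w\rceil$. Take the nominal velocity to be $v\mathbf e_1$ on $[0,\tau]$ and $-v\mathbf e_1$ on $[\tau,2\tau]$. Suppose the input has been constructed on $[0,j\varepsilon]$ and keeps the state in $\mathcal S$.

Append the input $-\bar u\mathbf e_1$ for a duration of $\tau+2w/v$. Since $|f_1|\le\bar f$, this run ends with $x_1\le-w$. The proof of Lemma 1 uses its terminal condition only to ensure that the final states are measured. Hence, $n+2$ runs give $f(x(j\varepsilon))$ to within $\varepsilon$.

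Clip this reading to $\mathcal B(0,\bar f)$, which does not increase its error. On the next interval of length $\varepsilon$, apply the nominal velocity minus the clipped reading. This input is admissible.

While the state is in $\mathcal S$, its speed is at most $2\bar u$, so its velocity differs from the nominal velocity by at most $(1+2L\bar u)\varepsilon$. The accumulated position error is at most $2\tau(1+2L\bar u)\varepsilon\le w/2$. Thus, the state stays in $\mathcal S$, reaches the target, and returns to $\mathcal V$. The number of runs is $2(n+2)\tau/\varepsilon\le C\tau^2$. ∎

By Theorem 2 and Proposition 2, requiring safety during learning raises the cost from polynomial to exponential in $\tau$, for every fixed corridor width.

## VIII. Conclusion

This paper determines the cost of safely learning to travel through a feedback-denied corridor for the system $\dot x=f(x)+u$. For a drift with Lipschitz constant $L$ and smoothness $s>1$, $O(e^{L\tau/(s+1)})$ runs suffice along any smooth route with fixed clearance. This order is optimal in a straight corridor with $Lw\le\bar f$. It is exponentially larger than the cost of unconstrained learning and exponentially smaller than the cost of a uniform Grönwall-type dwell-time certificate.

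The upper bound relies on exact measurements and exactly repeatable dynamics, and its probing signals become extremely small as $\tau$ grows. It therefore establishes a limit on the information required and is not proposed as a practical controller. The optimal exponent for $Lw>\bar f$ is only shown to lie between $\bar f/(w(s+1))$ and $L/(s+1)$. Closing this gap, and extending the upper bound to merely Lipschitz drifts, noisy measurements, and state-dependent control effectiveness, are left for future work.
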